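\documentclass{ifacconf}
\usepackage{natbib,amssymb,amsmath,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\xs}{x^\star}
\newcommand{\ws}{w^\star}
\newcommand{\ths}{\theta^\star}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\prf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\par}

\begin{document}
\begin{frontmatter}
\title{Distributed Constraint-Coupled Optimization: The Exact Price of Feasibility over Lossy Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
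We study agents that minimize a sum of local costs and must satisfy convex coupling constraints at every iteration, although they operate asynchronously and lose packets. For each strictly feasible instance and each graph, we determine the best linear rate compatible with this requirement. It is a number $\ths<1$ defined by local supporting prices at the optimum. No algorithm beats it, even if the solution is known in advance. Conversely, a distributed safety layer makes any convergent method violation-free and attains every rate slower than both $\ths$ and the rate of that method. For equality constraints enforced within a tolerance $\delta$, the minimum number of iterations is an optimal transport cost divided by $\delta$, up to twice the graph diameter.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Distributed optimization is increasingly used to operate physical systems, such as smart grids and communication networks. There the iterates are set-points, and the coupling constraints describe shared capacities or conservation laws. An algorithm for such a system should tolerate an imperfect network, and it should respect the constraints while it runs.

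The two requirements have mostly been studied separately. Among the ADMM-based methods for coupled constraints \citep{falsone}, that of \citet{messilem} addresses the first. It combines a primal-dual scheme with ADMM-consensus \citep{bastianello,atg}, converges linearly on an ideal network, and has a variant for asynchronous agents and packet losses, which was tested on a microgrid. It needs a rank condition only on the global constraint matrix. \citet{unifying} obtain a linear rate for inequality constraints. In both works the constraints hold only in the limit.

The second requirement is met by violation-free methods \citep{xiao,wu21,liu,tan,wu25}, which rely on reliable communication and simultaneous updates. They also need additional structure. For instance, \citet{liu} reach the exact optimum when every \emph{local} constraint matrix has full row rank. \citet{doost} preserve a scalar equality under packet drops, but assume that both ends of a link know whether a packet was delivered. The two generals problem \citep{akkoyunlu} shows that a lossy link cannot provide this knowledge.

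In this paper, we determine what can be achieved when both requirements are imposed. We identify a number $\ths<1$, which depends on the graph and on the geometry of the constraints at the optimum, and prove that it is exactly the optimal linear rate.

The upper bound (Theorem~\ref{th:upper}) comes from a safety layer that can be placed on top of any distributed method. It needs no local rank condition. To our knowledge, it gives the first violation-free, linearly convergent algorithm for general affine inequality coupling over asynchronous lossy networks. The lower bound (Theorem~\ref{th:lower}) holds for all algorithms, with unlimited computation and packet size. Under random activations and losses, it extends to algorithms that are only eventually strictly feasible. We also characterize the initial points from which strict feasibility cannot be reached safely (Proposition~\ref{pr:gridlock}). Finally, for the equality constraints of \citet{messilem}, we find the exact trade-off between violation and time (Theorem~\ref{th:transport}).

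\paragraph*{Notation}
We write $\col(\cdot)$ for vertical concatenation and $\mathbf 1$ for a vector of ones. Inequalities, maxima, quotients, and the positive part $[\cdot]^+$ act componentwise. The subscript $J$ selects the components in an index set $J$, and $\Pi_\Omega$ is the Euclidean projection on $\Omega$. The letter $C$ denotes positive constants that do not depend on the running index.

\section{Problem formulation}

The agents are the $N\ge2$ nodes of a connected undirected graph with diameter $D$. The edge set $\cE$ contains both orientations of each edge, and $\cN_i$ is the set of neighbors of $i$. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in X}\ \sum_{i=1}^N f_i(x_i)\quad
\text{subj.~to}\quad g(x):=\sum_{i=1}^N g_i(x_i)\le0,
\end{equation}
where $X:=X_1\times\dots\times X_N$ and $g_i:\R^{n_i}\to\R^m$.

\begin{assumption}\label{ass:convex}
The sets $X_i\subseteq\R^{n_i}$ are closed and convex, the components of each $g_i$ are convex, and \eqref{eq:problem} has a solution $\xs$, which we fix.
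\end{assumption}
\begin{assumption}\label{ass:slater}
The initial point $x^0\in X$ satisfies $g(x^0)<0$.
\end{assumption}

Section~\ref{sec:tight} treats the case in which Assumption~\ref{ass:slater} fails.

We use the network model of \citet[Sec.~5]{messilem}. At iteration $t$, some agents are active and send packets to their neighbors. A packet between active agents is delivered or lost, and the sender is not told which. Each active agent then updates its state and its set-point $x_i^{t+1}\in X_i$. An inactive agent receives nothing and changes nothing.

A \emph{scenario} lists all activations and deliveries. We split its time axis into shortest consecutive intervals, called \emph{epochs}, in which every link delivers a packet in each direction. Let $e(t)$ be the number of epochs completed at time $t$. In the \emph{ideal} scenario nothing fails and $e(t)=t$.

An \emph{algorithm} is any collection of local transmission and update rules. They may depend on $t$, on the graph, and on all the problem data. Randomized rules are covered by conditioning on their seeds. An algorithm is \emph{safe} if $g(x^t)\le0$ for all $t$ in all scenarios. For independent activations and losses with probabilities in $(0,1)$, this is the same as almost sure feasibility.

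The speed of safe algorithms is governed by the following notion.

\begin{definition}\label{def:price}
Let $\theta\in(0,1]$. A \emph{$\theta$-price system} is a nonzero vector $p=\col(p_1,\dots,p_N)\ge0$, with $p_i\in\R^m$, such that
\begin{itemize}
\item[(a)] $p_i\T g(\xs)=0$ for all $i$;
\item[(b)] $\xs_i$ minimizes $p_i\T g_i$ over $X_i$ for all $i$;
\item[(c)] $p_j\ge\theta p_i$ for all $(i,j)\in\cE$.
\end{itemize}
The \emph{critical rate} $\ths$ is the largest $\theta$ for which such a system exists, and $\ths:=0$ if there is none.
\end{definition}

The largest value exists by compactness, after normalizing $p$. Moreover, $\ths<1$. Indeed, for $\theta=1$ all the $p_i$ coincide, and (a) and (b) give $p_1\T g(x^0)\ge0$, against Assumption~\ref{ass:slater}.

Condition (b) says that agent $i$ can free a priced resource only by consuming another one. The rate $\ths$ is close to one when neighbors make these substitutions at nearly equal exchange rates. If some agent can strictly reduce its use of all the resources that are tight at $\xs$, then $\ths=0$. This is the case for unconstrained agents whose local matrices have full row rank.

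\begin{definition}\label{def:gridlock}
A feasible point $x$ is \emph{gridlocked} if there is a nonempty set $J$ with $g_J(x)=0$ such that, for all $i$ and $y\in X_i$, the inequality $g_{i,J}(y)\le g_{i,J}(x_i)$ implies equality.
\end{definition}

\section{Distributed Algorithm Design}\label{sec:design}

We first split the coupling constraint by means of auxiliary variables, as is common in violation-free methods \citep{liu}. A \emph{flow} is a family $\psi=(\psi_{ij})_{(i,j)\in\cE}$ with $\psi_{ij}=-\psi_{ji}\in\R^m$. Let $\Omega$ be the closed convex set of pairs $w=(x,\psi)$ with $x\in X$, where we use one vector of coordinates per undirected edge. For $w,w'\in\Omega$, define the \emph{slack} and the \emph{shipment} of agent $i$ as
\begin{align*}
s_i(w)&:=-g_i(x_i)-\sum_{j\in\cN_i}\psi_{ij},\\
\Delta_i(w,w')&:=\sum_{j\in\cN_i}[\psi'_{ij}-\psi_{ij}]^+,
\end{align*}
and stack them in $s(w),\Delta(w,w')\in\R^{Nm}$. The map $s$ is concave and $\sum_i s_i(w)=-g(x)$. A step from $w$ to $w'$ is \emph{funded} if
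\begin{equation}\label{eq:funded}
\Delta(w,w')\le s(w).
\end{equation}
Thus an agent ships only what it has already freed. This is the rule behind the demarcation protocol for databases \citep{barbara}. Section~\ref{sec:reformulation} shows that every safe algorithm implicitly obeys it.

The optimization is left to a \emph{planner}, namely a distributed method for the ideal network whose iterates are never applied and need not be feasible.

\begin{assumption}\label{ass:planner}
The planner performs one iteration per communication round and generates $r^k\in\Omega$ with $r^k\to\ws=(\xs,\psi^\star)$ and $s(\ws)\ge0$. Its rate is $q:=\limsup_k\norm{r^k-\ws}^{1/k}\le1$.
\end{assumption}

\begin{remark}\label{rem:planner}
Any method with iterates $\xi^k\in X$ converging to $\xs$ yields a planner. One may feed $g_i(\xi_i^k)$ to ADMM-consensus,
\begin{align*}
\hat\alpha_i^k&=\frac{g_i(\xi_i^k)+\sum_{j\in\cN_i}z_{ij}^k}{1+\rho|\cN_i|},\\
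z_{ij}^{k+1}&=(1-\beta)z_{ij}^k+\beta(2\rho\hat\alpha_j^k-z_{ji}^k),
\end{align*}
with $\rho>0$ and $\beta\in(0,1)$, and set $\psi_{ij}^k:=(z_{ij}^k-z_{ji}^k)/2$. By \citet[Lemmas IV.1 and IV.2]{atg}, one orthogonal component of $z^k$ is constant and the other follows a Schur stable linear system. Hence $z^k$ converges, and it does so linearly if $\xi^k$ does. In the limit $z_{ij}+z_{ji}=2\rho\hat\alpha_i=2\rho\hat\alpha_j$, so $s_i(\ws)=-\hat\alpha_i=-g(\xs)/N\ge0$.

Alternatively, given a rooted spanning tree, each non-root agent can set the flow to its parent so as to cancel its own slack. This filter has a finite impulse response, so $q$ equals the rate of $\xi^k$.
\end{remark}

Running ADMM-consensus on the constant input $g_i(x_i^0)$ gives, after finitely many rounds, a point $w_0=(x^0,\psi^0)$ with $s(w_0)>0$. We assume that the agents know an upper bound on $D$. They can then detect this event, and compute any network-wide maximum, in a fixed number of rounds.

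Funded steps need slack, so the set-points cannot follow the planner along the boundary. In the spirit of reference governors \citep{garone}, we pull the planner's output toward an interior \emph{anchor} and let the pull vanish geometrically. The choice of the anchor determines the rate. Given $\theta\in(0,1)$, define
\begin{equation}\label{eq:F}
F(a,r):=(1-\theta)\Delta(a,r)-s(a),
\end{equation}
whose components are convex in $a$. If $F(a,r)\le0$, a funded step from $a$ covers the fraction $1-\theta$ of the segment to $r$. Algorithm~\ref{alg:layer} searches for such an anchor by subgradient steps. When the test on the anchor fails, $G$ denotes the sum of one subgradient at $a$ of each failing component of $F(\cdot,r_h)$.

\begin{algorithm}[H]
\caption{Safety Layer (synchronous description)}\label{alg:layer}
\begin{algorithmic}
\State \textbf{Initialization}: $a=w_0$, $\eta_0=1$, $\nu=0$, $r_0=r^0$; perform one planner iteration.
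\For{$h=1,2,\dots$}
\State $r_h=r^{h^2}$
\If{$F(a,r_h)\le-\mathbf 1/h$}
\State $c_h=a$
\Else
\State $c_h=w_0$, \ $\nu\gets\nu+1$
\State $a\gets\Pi_\Omega\big(a-G/(\nu\max\{1,\norm{G}_\infty\})\big)$
\EndIf
\State $\epsilon_h=\max\{2\norm{[-s(r_h)]^+/s(c_h)}_\infty,\norm{r_h-r_{h-1}}_\infty\}$
\State $\eta_h=\min\{1,\max\{\theta^{2h-1}\eta_{h-1},\epsilon_h\}\}$
\State $w_h=r_h+\eta_h(c_h-r_h)$
\State $\sigma_h=\max\{\sigma\le1:\sigma\Delta(w_{h-1},w_h)\le s(w_{h-1})\}$
\State $\sigma'_h=\max\{\sigma\le1:\sigma\Delta(w_{h-1},w_h)\le s(w_h)\}$
\State $u=1$
\Repeat{ (one round each time)}
\State $u\gets[u-u\sigma_h-(1-u)\sigma'_h]^+$
\State move to $w_h+u(w_{h-1}-w_h)$
\State iterate the planner, unless it is at $(h+1)^2$
\Until{$u=0$ and the planner is at $(h+1)^2$}
\EndFor
\end{algorithmic}
\end{algorithm}

Agent $i$ stores only its own block and the incident flows of each point. The outcome of the test and the scalars $\norm{G}_\infty$, $\epsilon_h$, $\sigma_h$, $\sigma'_h$ are maxima or minima of local numbers. They cost a fixed number of rounds in each stage $h$, during which nobody moves. The layer adds $O(m)$ numbers to the planner's packets.

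We execute Algorithm~\ref{alg:layer} on the imperfect network through the synchronizer of \citet{awerbuch}, with retransmissions, as reported in Algorithm~\ref{alg:robust}. A synchronizer alone does not preserve feasibility, since different agents apply set-points of different rounds. Condition \eqref{eq:funded} is what makes these mixtures feasible.

\begin{algorithm}[H]
\caption{Robust Safety Layer (Agent $i$)}\label{alg:robust}
\begin{algorithmic}
\State \textbf{Initialization}: $\ell_i=0$.
\For{$t=0,1,\dots$, if active}
\State send each neighbor $\ell_i \bmod 3$ and the messages of
\State \quad rounds $\ell_i-1$ and $\ell_i$; store the delivered messages
\If{all messages of round $\ell_i$ have arrived}
\State execute round $\ell_i$ of Algorithm~\ref{alg:layer}; $\ell_i\gets\ell_i+1$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:convex}--\ref{ass:planner} hold and let $\theta\in(0,1)$. Then Algorithm~\ref{alg:robust} is safe. Moreover, in every scenario with $e(t)\to\infty$:
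\begin{itemize}
\item[(i)] if $\theta>\ths$, then $x^t\to\xs$;
\item[(ii)] if $\theta>\max\{\ths,q\}$, then $\limsup_t\norm{x^t-\xs}^{1/e(t)}\le\theta$;
\item[(iii)] if $q<1$, then $\limsup_t\norm{x^t-\xs}^{1/e(t)}<1$ for every choice of $\theta$.
\end{itemize}
\end{theorem}

Thus neither safety nor linear convergence requires tuning the layer. The next theorem shows that the threshold $\ths$ cannot be improved.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{ass:convex} and~\ref{ass:slater} hold, with $\ths>0$.
\begin{itemize}
\item[(i)] There is $c>0$ such that every safe algorithm satisfies, in every scenario and for all $t$,
\[
\norm{x^t-\xs}\ge c\,(\ths)^t .
\]
\item[(ii)] Suppose that, at each iteration and conditionally on the past, every pattern of activations and deliveries has probability at least $\pi_0>0$. For any algorithm, safe or not, almost surely at least one of the following holds: $x^t$ is infeasible infinitely often; $x^t$ is gridlocked for all large $t$; or $\limsup_t\norm{x^t-\xs}^{1/t}\ge\ths$.
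\end{itemize}
\end{theorem}

The second alternative in (ii) is needed because agents that know $\xs$ can jump to it at the cost of finitely many violations. It is excluded if the iterates are eventually strictly feasible.

With unrestricted packets, the agents can exchange their data and solve \eqref{eq:problem}, which gives a planner with $q=0$. The two theorems therefore yield the following.

\begin{corollary}
Under Assumptions~\ref{ass:convex} and~\ref{ass:slater}, the infimum of $\limsup_t\norm{x^t-\xs}^{1/t}$ over all safe algorithms, in the ideal scenario, equals $\ths$.
\end{corollary}

Safety thus has a price even in runs in which no packet is lost. Under the rank assumption of \citet{messilem}, this price is moderate.

\begin{proposition}\label{pr:affine}
Let $X_i=\R^{n_i}$ and $g_i(x_i)=A_ix_i-b_i$, where $A:=[A_1\ \cdots\ A_N]$ has full row rank. Let $\kappa_A:=N\max_i\norm{A_i}^2/\lambda_{\min}(AA\T)$, and let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of the graph Laplacian. Then
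\[
\ths\le1-1/\sqrt{\chi(1+\kappa_A)} .
\]
\end{proposition}

For strongly convex smooth costs, the method of \citet[Sec.~V]{unifying} provides a planner with $q<1$ in this setting. For comparison, \citet{yarmoshik} show that first-order methods for coupled equalities need order $\sqrt{\kappa_f\kappa_A\chi}$ rounds per digit in the worst case, where $\kappa_f$ is the condition number of the costs. The limit set by safety is at most of order $\sqrt{\kappa_A\chi}$ rounds per digit. Proposition~\ref{pr:affine} is proved in Appendix~\ref{app:affine}.

\section{Distributed Algorithm Analysis}

Section~\ref{sec:reformulation} identifies safe algorithms with funded sequences. Section~\ref{sec:price} shows that price systems obstruct such sequences, and that an anchor exists when there is no obstruction. Section~\ref{sec:layer} studies the two loops of Algorithm~\ref{alg:layer}. The theorems are then proved in Sections~\ref{sec:proofupper} and~\ref{sec:prooflower}.

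We use the following theorem of the alternative \citep[Th.~21.1]{rockafellar}: if finitely many finite convex functions are nowhere all negative on a convex set, then a nonzero nonnegative combination of them is nonnegative on that set.

\subsection{Algorithm Reformulation}\label{sec:reformulation}

A \emph{schedule} of length $T$ is a sequence $x(0),\dots,x(T)$ in $X$. A \emph{cut} is a vector $\ell\in\{0,\dots,T\}^N$ with $|\ell_i-\ell_j|\le1$ for all $(i,j)\in\cE$. The schedule is \emph{admissible} if $\col(x_1(\ell_1),\dots,x_N(\ell_N))$ is feasible for every cut.

\begin{lemma}\label{lem:cuts}
(i) Fix an algorithm, a scenario, and times $t_0\le t$. Suppose that $x^t$ is feasible in every scenario that agrees with the given one before $t_0$. Then an admissible schedule of length $t-t_0+1$ leads from $x^{t_0}$ to $x^t$.

(ii) Suppose that a synchronous algorithm generates a sequence $x(k)$ whose finite prefixes are admissible. Its execution by the mechanism of Algorithm~\ref{alg:robust} is safe, and $x_i^t=x_i(\ell_i)$ with $\ell_i\ge e(t)$.
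\end{lemma}

\prf (i) Shift time so that $t_0=0$, and set $x(0):=x^0$. For $1\le k\le t+1$, let $x_i(k)$ be the set-point of agent $i$ at time $t$ if it follows the given run up to time $k-1$ and afterwards keeps its activations but receives nothing. Then $x(t+1)=x^t$.

Given a cut $\ell$, modify the scenario as follows. Agents with $\ell_i=0$ are never active. For the others, erase the packets addressed to $i$ at the iterations $\tau\ge\ell_i-1$. We claim that the state of $i$ at each time $\tau\le\ell_i-1$ is unchanged. This is clear for $\tau=0$. If $\tau\le\ell_i-2$, every neighbor $j$ has $\ell_j\ge\tau+1$. Its activations are therefore unchanged and, by induction, so is its state at time $\tau$. Hence $i$ receives the original packets at iteration $\tau$, which proves the claim. It follows that $x_i^t=x_i(\ell_i)$ for all $i$ in the modified scenario, and this point is feasible by hypothesis.

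(ii) An agent leaves round $k$ only after all its neighbors have reached it. The counters thus always form a cut, and their residues modulo $3$ identify the rounds. During an epoch, each agent with the smallest counter receives all the messages it needs and advances. \eop

\begin{lemma}\label{lem:flows}
A schedule is admissible if and only if there are flows such that the points $w(k)=(x(k),\psi(k))$ satisfy $s(w(T))\ge0$ and all steps from $w(k)$ to $w(k+1)$ are funded.
\end{lemma}

The proof is in Appendix~\ref{app:flows}. The lemma is a weighted form of the chain--antichain duality of \citet{dilworth}; \citet{chase} use a related flow argument to detect bounded-sum predicates in a distributed execution. Together, the two lemmas describe the points that can be reached safely in a given time, up to one iteration, by explicit convex constraints.

\subsection{Price-Oriented Part Analysis}\label{sec:price}

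Given a $\theta$-price system $p$, let $\bar p:=\max_i p_i$ and
\[
\Phi(x):=-\bar p\T g(x)+\sum_{i=1}^N p_i\T\big(g_i(x_i)-g_i(\xs_i)\big).
\]
All the terms are nonnegative at feasible points, and $\Phi(\xs)=0$. By (c), we have $\theta^D\bar p\le p_i\le\bar p$, so all the $p_i$ have the same support.

\begin{lemma}\label{lem:price}
Let $p$ be a $\theta$-price system. Then every admissible schedule satisfies
\begin{equation}\label{eq:decay}
\Phi(x(T))\ge\theta^{T+D}\Phi(x(0)).
\end{equation}
Moreover, $p\T F(a,\ws)\ge0$ for all $a\in\Omega$, whenever $\ws=(\xs,\psi^\star)$ and $s(\ws)\ge0$.
\end{lemma}

\prf Define
\begin{align*}
V(w)&:=-\sum_i p_i\T\Big(g_i(\xs_i)+\sum_{j\in\cN_i}\psi_{ij}\Big)\\
&=p\T s(w)+\sum_i p_i\T\big(g_i(x_i)-g_i(\xs_i)\big).
\end{align*}
By (b), $V(w)\ge p\T s(w)$. If $s(w)\ge0$, the identity $\sum_i s_i(w)=-g(x)$ gives
\begin{equation}\label{eq:sandwich}
\theta^D\Phi(x)\le V(w)\le\Phi(x).
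\end{equation}
For all $w,w'\in\Omega$, antisymmetry and (c) give
\begin{align}
V(w)-V(w')&=\sum_{(i,j)\in\cE}(p_i-p_j)\T[\psi'_{ij}-\psi_{ij}]^+\notag\\
&\le(1-\theta)\,p\T\Delta(w,w').\label{eq:loss}
\end{align}
For a funded step, the last term is at most $(1-\theta)V(w)$, so $V(w')\ge\theta V(w)$. Lemma~\ref{lem:flows} and \eqref{eq:sandwich} now yield \eqref{eq:decay}. Finally, $V(\ws)=0$ by \eqref{eq:sandwich}, and \eqref{eq:loss} gives $p\T F(a,\ws)\ge V(a)-p\T s(a)\ge0$. \eop

\begin{lemma}\label{lem:anchor}
If $\theta\in(\ths,1)$, there is $\bar a\in\Omega$ with $F(\bar a,\ws)<0$.
\end{lemma}

\prf Otherwise, some nonzero $p\ge0$ satisfies $p\T F(a,\ws)\ge0$ for all $a\in\Omega$. The choice $a=\ws$ gives $p_i\T s_i(\ws)=0$ for all $i$. Changing only $x_i$ in $\ws$ then gives (b). Replacing only $\psi^\star_{ij}$ by $\psi^\star_{ij}-v$ and $\psi^\star_{ji}$ by $\psi^\star_{ji}+v$, with $v\ge0$, gives $(p_j-\theta p_i)\T v\ge0$, which is (c). The $p_i$ thus have a common support, so $p_i\T s_j(\ws)=0$ for all $i,j$. Summing over $j$ gives (a). Hence $p$ is a $\theta$-price system, against $\theta>\ths$. \eop

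These two lemmas parallel the duality between growth and interest factors in the economic model of \citet{neumann}.

\subsection{Safety-Oriented Part Analysis}\label{sec:layer}

We first show that the anchor settles. The argument adapts the finite termination of subgradient methods on strictly feasible systems \citep{depierro}.

\begin{lemma}\label{lem:settle}
If $\theta>\ths$, then for all large $h$ the anchor $c_h$ equals a fixed $\bar c$ with $s(\bar c)>0$ and $F(\bar c,\ws)\le0$. If $\theta\le\ths$ and $q<1$, then $c_h=w_0$ for all large $h$.
\end{lemma}

\prf Uniformly in $a$,
\begin{equation}\label{eq:drift}
\norm{F(a,r_h)-F(a,\ws)}\le C\norm{r_h-\ws}.
\end{equation}
Let $\theta>\ths$ and take $\bar a$ from Lemma~\ref{lem:anchor}. There is $\varepsilon>0$ such that $F(\bar a,r_h)\le-2\varepsilon\mathbf 1$ and $1/h\le\varepsilon$ for large $h$. If the test fails at such a stage, convexity gives $G\T(a-\bar a)\ge\varepsilon$. The updated point $a^+$ then satisfies
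\[
\norm{a^+-\bar a}^2\le\norm{a-\bar a}^2-\frac{2\varepsilon}{\nu\max\{1,\norm{G}_\infty\}}+\frac{C}{\nu^2}.
\]
Since $\sum\nu^{-2}<\infty$, the points $a$ are bounded, and hence so are the vectors $G$. Since $\sum\nu^{-1}=\infty$, the test fails only finitely often. The final point $\bar c$ passes all later tests. This gives $s(\bar c)>0$ and, in the limit, $F(\bar c,\ws)\le0$.

If $\theta\le\ths$, a $\theta$-price system $p$ exists. When $q<1$, Lemma~\ref{lem:price} and \eqref{eq:drift} give $p\T F(a,r_h)\ge-o(1/h)$ uniformly in $a$. The test therefore fails for all large $h$. \eop

\begin{lemma}\label{lem:segment}
For all $h\ge1$, it holds $s(w_h)\ge\eta_hs(c_h)/2>0$. All the steps of Algorithm~\ref{alg:layer} are funded, and in stage $h$ the variable $u$ vanishes after
\begin{equation}\label{eq:L}
L_h\le2+\frac{-\log\min\{\sigma_h,\sigma'_h\}}{\max\{-\log(1-\sigma_h),\,\log(1+\sigma'_h)\}}
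\end{equation}
rounds, where the fraction is zero if $\sigma_h=1$.
\end{lemma}

\prf By construction, $s(c_h)>0$ and $\eta_h>0$. The first claim is clear if $\eta_h=1$. Otherwise $\eta_h\ge\epsilon_h$, and concavity gives
\[
s(w_h)\ge\eta_hs(c_h)-[-s(r_h)]^+\ge\eta_hs(c_h)/2.
\]
In particular, $\sigma_h,\sigma'_h>0$. A step from $u$ to $u^+$ has shipment
\[
(u-u^+)\Delta(w_{h-1},w_h)\le u\,s(w_{h-1})+(1-u)s(w_h),
\]
which by concavity is at most the current slack. Rounds without motion ship nothing.

For \eqref{eq:L}, note that $u^+\le(1-\sigma_h)u$, and that $u^+=0$ as soon as $u\le\min\{\sigma_h,\sigma'_h\}$. This gives the bound with the first denominator. Moreover, $1-u=\sigma_h$ after the first round, and $1-u^+\ge\min\{1,(1+\sigma'_h)(1-u)\}$. This gives the bound with the second. \eop

\subsection{Proof of Theorem~\ref{th:upper}}\label{sec:proofupper}

Safety follows from Lemmas~\ref{lem:segment}, \ref{lem:flows}, and~\ref{lem:cuts}(ii). By the last of these, it suffices to prove (i)--(iii) for the synchronous sequence $x(k)$, with $k$ in place of $e(t)$. Stage $h$ lasts $\max\{L_h,2h+1\}+O(1)$ rounds, during which the state lies on the segment from $w_{h-1}$ to $w_h$. Let $k_h$ be the round at which it ends.

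In all three cases, Lemma~\ref{lem:settle} shows that the anchor is eventually a fixed $\bar c$ with $s(\bar c)>0$. Since $s$ is locally Lipschitz and $s(\ws)\ge0$, for large $h$ we have
\begin{equation}\label{eq:eps}
\epsilon_h\le C\big(\norm{r_{h-1}-\ws}+\norm{r_h-\ws}\big).
\end{equation}

(i) We have $\eta_h\le\max\{\theta^{2h-1},\epsilon_h\}\to0$. Hence $w_h\to\ws$, and so $x(k)\to\xs$.

(ii) By induction, $\eta_h\ge\theta^{h^2}$. Since $q<\theta$, the right-hand side of \eqref{eq:eps} is $o(\theta^{h^2})$. Thus $\eta_h=\theta^{2h-1}\eta_{h-1}$ for large $h$, and $\norm{w_h-\ws}\le C\theta^{h^2}$. Furthermore,
\[
w_h-w_{h-1}=(\eta_{h-1}-\eta_h)(\ws-\bar c)+o(\eta_h).
\]
Using $F(\bar c,\ws)\le0$, $s(\bar c)>0$, and the concavity of $s$, we obtain
\begin{align*}
(1-\theta)\Delta(w_{h-1},w_h)&\le(1+o(1))\,\eta_{h-1}s(\bar c),\\
s(w_h)&\ge(1-o(1))\,\eta_hs(\bar c).
\end{align*}
Therefore $\sigma_h\ge1-\theta-o(1)$ and $\sigma'_h\ge\theta^{2h}/C$. By \eqref{eq:L}, $L_h\le(2+o(1))h$, so $k_h\le(1+o(1))h^2$. For $k_h\le k\le k_{h+1}$, we conclude that
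\[
\norm{x(k)-\xs}\le C\theta^{h^2}\le C\theta^{(1-o(1))k}.
\]

(iii) Fix $\bar\theta\in(\max\{q,\theta\},1)$. By \eqref{eq:eps} and induction, $\eta_h\le C\bar\theta^{h^2}$, so $\norm{w_h-\ws}\le C\bar\theta^{h^2}$. For large $h$ we have $\eta_h<1$, and hence $\norm{r_h-r_{h-1}}_\infty\le\eta_h$. It follows that $\norm{w_h-w_{h-1}}\le C(\eta_{h-1}+\eta_h)$. Lemma~\ref{lem:segment} then gives
\[
\sigma_h\ge\frac{\eta_{h-1}}{C(\eta_{h-1}+\eta_h)},\qquad
\sigma'_h\ge\frac{\eta_h}{C(\eta_{h-1}+\eta_h)},
\]
and therefore $L_h\le C(1+|\log\eta_h-\log\eta_{h-1}|)$. Over the first $h$ stages, the decreases of $\log\eta$ add up to at most $h^2\log(1/\theta)$. The increases add up to no more, because $\eta_h\le\eta_0$. Thus $k_h\le Ch^2$, which gives a linear rate. \eop

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:prooflower}

Let $\Phi$ be defined by a $\ths$-price system. It is locally Lipschitz and vanishes at $\xs$, so
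\begin{equation}\label{eq:lip}
\norm{x-\xs}\ge\min\{1,\Phi(x)/C\}.
\end{equation}

(i) Lemmas~\ref{lem:cuts}(i) and~\ref{lem:price} give $\Phi(x^t)\ge(\ths)^{t+1+D}\Phi(x^0)$. Since $\Phi(x^0)\ge-\bar p\T g(x^0)>0$, the claim follows from \eqref{eq:lip}.

(ii) Fix an integer $K\ge1$. Call a time $t$ \emph{exposed} if some continuation of the history up to $t$ makes $x^{t+K}$ infeasible. At an exposed time, this violation has conditional probability at least $\pi_0^K$. By the conditional Borel--Cantelli lemma, adapted events almost surely occur infinitely often when their conditional probabilities have an infinite sum. We apply it to each residue class modulo $K$. Almost surely, if there are finitely many violations, then for every $K$ there are finitely many exposed times.

Consider such a run, and suppose that it is not eventually gridlocked. A feasible point with $\Phi(x)=0$ is gridlocked, with $J$ the support of $\bar p$: indeed, $g_J(x)=0$, each $x_i$ minimizes $p_i\T g_i$, and $p_{i,J}>0$. Hence there is a time $t_0$, later than all the exposed times, with $\Phi(x^{t_0})>0$. Applying Lemmas~\ref{lem:cuts}(i) and~\ref{lem:price} to consecutive windows gives
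\[
\Phi(x^{t_0+lK})\ge(\ths)^{l(K+1+D)}\Phi(x^{t_0}),\qquad l\ge0.
\]
By \eqref{eq:lip}, $\limsup_t\norm{x^t-\xs}^{1/t}\ge(\ths)^{(K+1+D)/K}$. It remains to let $K\to\infty$. \eop

\begin{remark}
Inactivity enters Lemma~\ref{lem:cuts}(i) only through the level $\ell_i=0$. This level is unnecessary if each agent keeps $x_i^0$ until its first packet arrives. For such algorithms, Theorem~\ref{th:lower}(i) holds under packet losses alone, even with perfect clocks.
\end{remark}

\section{Tight and Equality Constraints}\label{sec:tight}

We now drop Assumption~\ref{ass:slater}. Gridlock is the only obstacle to recovering it.

\begin{proposition}\label{pr:gridlock}
Let Assumption~\ref{ass:convex} hold and let $x^0$ be feasible. If $x^0$ is gridlocked with set $J$, every safe algorithm has $g_{i,J}(x_i^t)=g_{i,J}(x_i^0)$ for all $i$ and $t$. Otherwise, some safe algorithm reaches a strictly feasible point within $mD$ epochs.
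\end{proposition}

\prf Let $x^0$ be gridlocked, and consider an admissible schedule starting there. Suppose that $g_{i,J}(x_i(k))=g_{i,J}(x_i^0)$ for all $i$. The cut with agent $i$ at $k+1$ and all the others at $k$ gives $g_{i,J}(x_i(k+1))\le g_{i,J}(x_i^0)$, hence equality. Induction and Lemma~\ref{lem:cuts}(i) prove the first claim.

Now let $x^0$ not be gridlocked. Let $x$ be feasible, with active set $J\ne\emptyset$ and $g_{i,J}(x_i)=g_{i,J}(x_i^0)$ for all $i$. Some agent $i$ has a point $y\in X_i$ with $g_{i,J}(y)\le g_{i,J}(x_i)$ and strict inequality in one component. A small move toward $y$ keeps feasibility and strictly shrinks the active set. It does not change anyone's use of the constraints that remain active. Starting from $x^0$, at most $m$ such moves reach a strictly feasible point. Repeat each new point $D$ times. A cut then meets at most two consecutive points, which differ in one agent only. The schedule is therefore admissible, and Lemma~\ref{lem:cuts}(ii) applies. \eop

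The constraint $Ax=b$ of \citet{messilem}, written as two inequalities, makes every feasible point gridlocked. No term $A_ix_i$ can then ever change, which is the two generals obstruction. We therefore fix any norm on $\R^m$ and a tolerance $\delta>0$. An algorithm is \emph{$\delta$-safe} if $\norm{Ax^t-b}\le\delta$ for all $t$ in all scenarios. Lemma~\ref{lem:cuts} does not use the form of the feasible set, so it applies to this notion too.

Define
\[
\cT(x):=\max_\varphi\Big\|\sum_{i=1}^N\varphi_iA_i(x_i-x_i^0)\Big\|,
\]
where $\varphi$ ranges over the integer vectors with $\varphi_1=0$ and $|\varphi_i-\varphi_j|\le1$ on $\cE$. For $m=1$ and $Ax=Ax^0$, Kantorovich--Rubinstein duality identifies $\cT(x)$ with the least cost of transporting the allocation $(A_ix_i^0)_i$ to $(A_ix_i)_i$ on the graph, at unit cost per hop.

\begin{theorem}\label{th:transport}
Let $X$ be convex and $Ax^0=A\xs=b$. Every $\delta$-safe algorithm satisfies, in every scenario,
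\begin{equation}\label{eq:transport}
t\ge\cT(x^t)/\delta-2D .
\end{equation}
Conversely, for every $\xi\in X$ with $\norm{A\xi-b}<\delta$ and every positive integer $T\ge\cT(\xi)/(\delta-\norm{A\xi-b})$, a $\delta$-safe algorithm in which agent $i$ knows only $x_i^0$, $\xi_i$, and $T$ reaches $\xi$ in $T$ epochs. In particular, in the ideal scenario, the minimum time to reach $\xs$ differs from $\cT(\xs)/\delta$ by at most $2D$.
\end{theorem}

\prf Take the schedule of length $t+1$ from Lemma~\ref{lem:cuts}(i), and extend it to all integers by repeating its endpoints. Then $R(\ell):=\sum_iA_ix_i(\ell_i)-b$ has norm at most $\delta$ for every integer vector with $|\ell_i-\ell_j|\le1$ on $\cE$. For $\varphi$ as above, telescoping gives
\[
\sum_{k\in\mathbb Z}\big(R(k\mathbf 1+\varphi)-R(k\mathbf 1-\varphi)\big)
=2\sum_i\varphi_iA_i(x_i^t-x_i^0).
\]
Since $|\varphi_i|\le D$, only the $t+2D$ terms with $-D<k<t+1+D$ can be nonzero. Each has norm at most $2\delta$, which proves \eqref{eq:transport}.

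For the converse, let $x(k):=x^0+(k/T)(\xi-x^0)$. For every cut,
\[
R(\ell)=\frac{\ell_1}{T}(A\xi-b)+\frac1T\sum_i(\ell_i-\ell_1)A_i(\xi_i-x_i^0).
\]
Thus $\norm{R(\ell)}\le\norm{A\xi-b}+\cT(\xi)/T\le\delta$, and Lemma~\ref{lem:cuts}(ii) applies. \eop

The solution need not be known in advance. While holding $x^0$, the agents can run a linearly convergent method, such as that of \citet{messilem}, to obtain $\xi$ with $\norm{\xi-\xs}\le\min\{\varepsilon,\delta^2\}$. They then flood the edge list and the vectors $A_i(\xi_i-x_i^0)$ to compute $T$. For small $\delta$ and $\varepsilon$, accuracy $\varepsilon$ is reached in $\cT(\xs)/\delta+O(\log(1/(\delta\varepsilon)))$ epochs.

For two agents, the $1/\delta$ law is the analogue of the trade-off between safety and liveness found by \citet{varghese} for randomized coordinated attack.

\section{Examples}

\paragraph*{Substitutable resources}
Let agents $1$ and $N$ be at distance $d$, with $X_i=\R$ and $g_i(x_i)=A_ix_i$. Take $A_1=\col(1,-\gamma)$ and $A_N=\col(-\gamma,1)$ with $\gamma\in(0,1)$, and $A_i=0$ otherwise. Let $f_i(x_i)=(x_i-1)^2$ and $x^0=-\mathbf 1$. The costs are strongly convex and smooth, and $A$ has full row rank. At the optimum $\xs_1=\xs_N=0$, and both constraints are active.

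Condition (b) makes $p_1$ and $p_N$ multiples of $\col(\gamma,1)$ and $\col(1,\gamma)$, so (c) forces $\theta^d\le\gamma$. Equality is attained by $p_i=\col(\gamma^{1-\tau_i},\gamma^{\tau_i})$, where $\tau_i:=\min\{1,\mathrm{dist}(1,i)/d\}$. Hence
\[
\ths=\gamma^{1/d}.
\]
On a reliable network, the agents could exchange their data and then jump together to $\xs$. On a lossy one, every safe algorithm needs $d\log(1/\varepsilon)/\log(1/\gamma)-O(1)$ iterations to reach accuracy $\varepsilon$.

If instead $x^0=0$ and $f_i(x_i)=(x_i+1)^2$, the optimum is strictly feasible but the initial point is gridlocked. Agents $1$ and $N$ can never move.

\paragraph*{Ancillary services}
In the microgrid problem of \citet{messilem}, $A_i=I$ and $b$ is the current demand. Let agent $1$ be the grid interface, which initially supplies all of $b$. With identical converters, symmetry gives $\xs_i=\vartheta b/(N-1)$ for $i\ge2$ and some $\vartheta\in[0,1]$. Then $\cT(\xs)=\vartheta\norm{b}\bar d$, where $\bar d$ is the mean hop distance from the converters to the interface. If the actual grid current must stay within $\delta$ of its scheduled value $x_1^t$, the fastest transition takes $\vartheta\norm{b}\bar d/\delta$ iterations, up to $2D$.

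\section{Conclusions}

We determined how fast a constraint-coupled problem can be solved when the constraints must hold throughout and the network is asynchronous and lossy. The answer is the critical rate $\ths$ for inequalities, and a transport cost divided by the tolerance for equalities. Our upper bounds count epochs and our lower bounds count iterations, so they coincide in the ideal scenario. The exact rate per iteration for prescribed loss probabilities remains open.

\appendix

\section{Proof of Lemma~\ref{lem:flows}}\label{app:flows}

Each constraint can be treated separately, so let $m=1$. The conditions of the lemma amount to the existence of flows $\psi(0),\dots,\psi(T+1)$ such that
\[
H_{ik}:=g_i(x_i(k))+\sum_{j\in\cN_i}\max\{\psi_{ij}(k),\psi_{ij}(k+1)\}\le0
\]
for all $i$ and $0\le k\le T$. Indeed, one may always take $\psi(T+1)=\psi(T)$.

Suppose that these inequalities hold, and let $\ell$ be a cut. For each edge, the sets $\{\ell_i,\ell_i+1\}$ and $\{\ell_j,\ell_j+1\}$ share an index $k$. The two maxima associated with this edge thus add up to at least $\psi_{ij}(k)+\psi_{ji}(k)=0$. Hence $\sum_ig_i(x_i(\ell_i))\le\sum_iH_{i\ell_i}\le0$.

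Conversely, suppose that the schedule is admissible and that no such flows exist. The function $\max_{i,k}H_{ik}$ of the flows is polyhedral and positive, so it has a positive minimum $\varepsilon$. The theorem of the alternative, applied to $H_{ik}-\varepsilon$, gives weights $\mu_{ik}\ge0$, not all zero, with
\begin{equation}\label{eq:farkas}
\sum_{i,k}\mu_{ik}H_{ik}>0\quad\text{for all flows.}
\end{equation}
Let $M_i(l):=\sum_{k\le\min\{l,T\}}\mu_{ik}$. Fix $(i,j)\in\cE$ and $0\le l\le T+1$. Set $\psi_{ij}(k)=-\psi_{ji}(k)=v>0$ for $k\le l$, and set all other flows to zero. Letting $v\to\infty$ in \eqref{eq:farkas} gives
\[
M_i(l)\ge M_j(l-1).
\]
For $l=T+1$, this and connectivity show that all the totals $M_i(T)$ are equal, and we normalize them to one. The same inequalities show that $\ell_i(u):=\min\{k:M_i(k)\ge u\}$ defines a cut for each $u\in(0,1]$. By admissibility,
\[
\sum_{i,k}\mu_{ik}\,g_i(x_i(k))=\int_0^1\sum_ig_i\big(x_i(\ell_i(u))\big)\,du\le0.
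\]
This contradicts \eqref{eq:farkas} for the zero flows. \eop

\section{Proof of Proposition~\ref{pr:affine}}\label{app:affine}

Let $p$ be a $\theta$-price system, $\hat p:=\frac1N\sum_ip_i$, and $S:=\sum_i\norm{p_i-\hat p}^2$. Condition (b) reads $A_i\T p_i=0$. Hence
\[
\lambda_{\min}(AA\T)\norm{\hat p}^2\le\sum_i\norm{A_i\T(\hat p-p_i)}^2\le S\max_i\norm{A_i}^2 ,
\]
so $\norm{p}^2=N\norm{\hat p}^2+S\le(1+\kappa_A)S$. By (c), $|p_i-p_j|\le(1-\theta)\max\{p_i,p_j\}$ on each edge. Let $\lambda_2$ and $\lambda_N$ be the extreme nonzero Laplacian eigenvalues, and recall that no degree exceeds $\lambda_N$. Summing over the undirected edges,
\[
\lambda_2S\le\sum_{\{i,j\}}\norm{p_i-p_j}^2\le(1-\theta)^2\lambda_N\norm{p}^2 .
\]
Since $p\ne0$, we obtain $(1-\theta)^2\chi(1+\kappa_A)\ge1$. If no price system exists, the claim is trivial. \eop

\end{document}
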